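# Switching Curves for Gaussian Autoregressive Arms: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a bandit arm that follows a Gaussian autoregression, is seen only when played, and earns a subsidy when rested. The main structural result of Kuhn, Mandjes and Nazarathy says that, under a boundedness assumption, a switching curve separates the beliefs at which the arm should be played from those at which it should be rested. We show that the assumption always holds, but that the conclusion can fail, so the result cannot be proved as stated. The same example shows that the arm need not be indexable. We give short, self-contained proofs of the result in two regimes. For non-positive subsidies, one induction covers all discount factors and correlations. For arbitrary subsidies, a slope estimate covers an explicit parameter range, which includes the switching curves plotted in the original paper.

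**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Markov processes

**Keywords**

Restless bandits, threshold policy, indexability, single crossing, counterexample

## 1. INTRODUCTION

If an arm is worth playing, is it still worth playing when its expected reward is higher and the uncertainty is unchanged? The answer is not obvious when playing is the only way to observe the arm, because the value of an observation also depends on the expected reward. We examine the question for Gaussian autoregressive arms, a model used for channel selection in [1].

Kuhn, Mandjes and Nazarathy [5, Prop. 3.4] answer it affirmatively, provided that playing is optimal at very large conditional means and resting at very small ones. From this they deduce that the Whittle index [10] is monotone [5, Cor. 3.5]. Their proof relies on the claim that two increasing convex functions intersect at most twice. This claim is incorrect, as $e^x$ and $e^x(1+\frac1{10}\sin x)$ show. We know of no other proof of the proposition.

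Threshold results are available for related models. Two-state arms are treated in [7]. In [2] the state space is general, but the active action restarts the process from a fixed law; like that paper, we describe a belief by the last observation and its age. Bounds on the slope of the value function give sufficient conditions for finite-state arms in [4, 8], and we adapt this idea in Section 3.2. On the negative side, Ross [9] found that optimal inspection policies can have disconnected action regions, and [6] contains a partially observable three-state arm that is not indexable.

This paper makes one positive and one negative contribution. We prove that a switching curve exists for every non-positive subsidy, and for every subsidy under an explicit condition on discount and correlation. The first proof rests on the classical variation diminishing property of the normal kernel [3], of which we prove the case needed. We then show that some restriction is unavoidable: **Proposition 3.4 of [5] is false as stated.** The counterexample also violates indexability, which [5] assumes for the model on numerical evidence. No result of [5] is used in our proofs.

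Section 2 sets up the problem. Section 3 contains the positive results and Section 4 the counterexample. Section 5 lists what remains open. Proofs are collected in the appendix.

## 2. MODEL AND FRAMEWORK

The state of the arm satisfies
$$X(t)=\varphi X(t-1)+\varepsilon(t),$$
where $\varphi\in(0,1)$ and the $\varepsilon(t)$ are i.i.d. $\mathcal N(0,\sigma^2)$. Playing ($a(t)=1$) reveals and earns $X(t)$. Resting ($a(t)=0$) reveals nothing and earns the subsidy $\lambda\in\mathbb R$. Rewards are discounted by $\beta\in(0,1)$. We subtract $\lambda$ from all rewards, so that resting earns $0$ and playing earns $r(X(t))$, with $r(x):=x-\lambda$.

If $x$ was last observed $t\ge1$ steps ago, the belief is normal with mean $\varphi^tx$ and variance $\nu_t:=\sigma^2(1-\varphi^{2t})/(1-\varphi^2)$. Every point of the belief space $\Psi:=\mathbb R\times\{\nu_1,\nu_2,\dots\}$ has this form. The *passive set* $\mathcal P_\lambda$ consists of the beliefs at which resting is optimal. The arm is *indexable* if $\mathcal P_\lambda$ grows with $\lambda$, and the *Whittle index* is $\omega(\mu,\nu):=\inf\{\lambda\mid(\mu,\nu)\in\mathcal P_\lambda\}$.

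Assumption 1 of [5] is that $\mu$ is bounded above on $\mathcal P_\lambda$ and bounded below on its complement. Under this assumption, [5, Prop. 3.4] asserts that there is a real-valued *switching curve* $\zeta_\lambda$ with
$$\mathcal P_\lambda=\{(\mu,\nu)\in\Psi\mid\mu\le\zeta_\lambda(\nu)\}.\tag{1}$$

**Waiting Times.** Write $g^+:=\max\{g,0\}$ and $Sg(x):=\beta\,\mathbb E\,g(\varphi x+\varepsilon(1))$. Let $M(x)$ be the optimal reward from time $1$ onwards, discounted to time $0$, when $X(0)=x$ is known. Let $M_N(x)$ be the same quantity when no play is allowed after time $N$.

Nothing is learned while resting, so the time of the next play can be chosen in advance. Hence $M_0=0$ and
$$M_N=\max\Big\{0,\max_{1\le t\le N}S^t(r+M_{N-t})\Big\},\qquad 0\le M-M_N\le R_N:=\sum_{t>N}S^t(r^+).\tag{2}$$
The last bound holds because no policy earns more than $r(X(t))^+$ at time $t$. Define
$$u_t:=S^t(r+M),\qquad h_k:=u_0-u_k\qquad(t,k\ge0),$$
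so that $u_t-u_{t+k}=S^th_k$. For $t\ge1$, $u_t$ is the value of playing next at time $t$. Monotone convergence in (2) gives
$$M=\max\Big\{0,\sup_{t\ge1}u_t\Big\}.\tag{3}$$

At age $t\geq 1$, the advantage of playing over resting, discounted to time $0$, is
$$D_t:=u_t-\max\Big\{0,\sup_{s>t}u_s\Big\}.\tag{4}$$
Thus $(\varphi^tx,\nu_t)\in\mathcal P_\lambda$ if and only if $D_t(x)\le0$. By (3), both $0$ and $u_s=S^tu_{s-t}$, $s>t$, are at most $S^tM$. Therefore
$$D_t\ge S^tr.\tag{5}$$

By (2) with $N=0$, the function $M$ grows at most linearly. As $\beta<1$, it follows that $u_s\to0$ pointwise. The zeros in (3) and (4) may then be omitted, and
$$D_t=\inf_{k\ge1}S^th_k.\tag{6}$$

Throughout, $\gamma:=\beta\varphi$ and $C:=\gamma/(1-\gamma)$.

LEMMA 2.1. *The function $M$ is convex with slopes in $[0,C]$. Each $D_t$ is continuous and, with $\mu=\varphi^tx$,*
$$\mu-\lambda\;\le\;\beta^{-t}D_t(x)\;\le\;\mu-\lambda+C\sqrt{\nu_t/(2\pi)}.\tag{7}$$
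*In particular, Assumption 1 of [5] always holds.*

By this lemma, $\{D_t\le0\}$ is closed, non-empty and bounded above. To prove (1), it therefore suffices to show that every $D_t^+$ is non-decreasing.

## 3. THRESHOLD POLICIES

### 3.1 Non-positive Subsidies

The idea is to ask for monotonicity of a function only where it is positive. Gaussian averaging preserves this weaker property.

LEMMA 3.1. *Let $g$ be continuous and of at most linear growth. If $g^+$ is non-decreasing, then so is $(Sg)^+$.*

In view of (6), it remains to show that each $h_k^+$ is non-decreasing. The function $h_k=r+M-u_k$ compares the waiting time $k$ with all other waiting times. Shorter ones are handled by induction. When $\lambda\le0$, inequality (5) shows that longer ones do not affect the positive part.

PROPOSITION 3.2. *If $\lambda\le0$, then (1) holds for all $\beta,\varphi\in(0,1)$ and $\sigma>0$.*

### 3.2 Arbitrary Subsidies

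When $\lambda>0$, the bound (7) rules out playing at very negative means. At all other beliefs, one passive step changes the distribution only moderately, which lets us compare the slopes of $u_s$ and $u_{s+1}$.

PROPOSITION 3.3. *Suppose that*
$$C^2\Big(\frac1{11}+\frac{(1-\varphi)C}{6}\Big)\le1.\tag{8}$$
*Then (1) holds for all $\lambda\in\mathbb R$ and $\sigma>0$.*

Condition (8) holds whenever $\beta\varphi\le2/3$, since then $C\le2$ and $(1-\varphi)C\le\gamma\le2/3$. It also holds for $\beta=0.8$, $\varphi=0.9$, the parameters of Figs. 1 and 2 in [5]. There $C=18/7$ and the left-hand side is below $0.89$.

COROLLARY 3.4. *For all parameters, $\min\{\omega(\mu,\nu),0\}$ is non-decreasing in $\mu$. Under (8), $\omega$ itself is non-decreasing in $\mu$. If moreover the switching curves are non-increasing (Assumption 2 of [5]), then $\omega$ is non-decreasing in $\nu$.*

## 4. ARMS WITHOUT A SWITCHING CURVE

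For $\varphi$ near $1$ and a large subsidy, $X(t)-\lambda$ behaves like a random walk with negative drift. We construct a counterexample for such a walk in Section 4.1 and transfer it to the original model in Section 4.2.

### 4.1 A Random Walk Arm

For a large integer $T$, put $K:=\lceil e^{60T}\rceil$ and $\delta:=1/K$. Consider the arm
$$Z(t)=Z(t-1)-\delta+\varepsilon(t),\qquad\varepsilon(t)\sim\mathcal N(0,\delta),$$
with reward $r(z)=z$ and no discounting. For $\theta\ge1$,
$$\mathbb E_zZ(t)^+\le\mathbb E_ze^{\theta Z(t)}=\exp\big(\theta z+\tfrac12t\delta\,\theta(\theta-2)\big).\tag{9}$$
Taking $\theta=1$ shows that the positive rewards are summable. So the definitions of Section 2 and relations (2)–(5) apply, with $Sg(z):=\mathbb E_zg(Z(1))$.

We first describe the mechanism informally. A stay above zero is worth an amount of order $K$, and from $z<0$ it occurs with probability about $e^{2z}$. Below roughly $-30T$ the arm should therefore be abandoned. An observation costs $|Z(t)|$, which typically grows with time. From slightly above $-30T$, a good plan is to observe once, as soon as the arm has probably fallen below that level. An arm that starts higher gets there later, and so is played later. The following lemma is the rigorous statement.

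LEMMA 4.1. *Let $T$ be sufficiently large and $z_0:=-29T$. For the random walk arm there are $n\ge1$ and $z_1>z_0$ with*
$$D_n(z_0)>0>D_n(z_1).$$

### 4.2 The Autoregressive Arm

Both inequalities are strict, so they survive a small amount of discounting and mean reversion.

PROPOSITION 4.2. *Fix $T,n,z_0,z_1$ as in Lemma 4.1, and set*
$$\sigma^2=\delta,\qquad\beta=1-\eta,\qquad\varphi=1-\eta^2,$$
$$\lambda=\delta/\eta^2,\qquad\lambda'=\lambda+z_1-z_0,\qquad\mu_i=\varphi^n(\lambda+z_i).$$
*For all sufficiently small $\eta>0$,*
$$(\mu_0,\nu_n)\notin\mathcal P_\lambda,\qquad(\mu_1,\nu_n)\in\mathcal P_\lambda,\qquad(\mu_1,\nu_n)\notin\mathcal P_{\lambda'},$$
*and in each case the optimal action is unique.*

Since $\mu_0<\mu_1$, there is no switching curve, although Assumption 1 of [5] holds by Lemma 2.1. Since $\lambda<\lambda'$, the arm is not indexable.

## 5. CONCLUDING REMARKS

The threshold structure claimed in [5] holds when $\lambda\le0$ or (8) is satisfied, and it fails in general. Our counterexample has extreme parameters, so it does not conflict with the computations reported there. We do not expect (8) to be sharp.

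Three questions are not settled here. First, does (1) hold for every arm that happens to be indexable? Second, is $\omega$ monotone in $\mu$ for all parameters? The derivation in [5] goes through (1), but the conclusion may hold without it. Third, must a switching curve be non-increasing when it exists?

## APPENDIX

**Proof of Lemma 2.1.** When $X(0)=x$ is known, observing $X(t)$ is equivalent to observing $X(t)-\varphi^tx$, a process whose law does not depend on $x$. Describe policies in terms of that process. The value of each policy is then affine in $x$, with slope $\mathbb E\sum_{t\ge1}\gamma^ta(t)\in[0,C]$. Taking the supremum proves the claim about $M$. Hence the $u_t$ are convex and uniformly Lipschitz, and $D_t$ is continuous.

The lower bound in (7) is (5). For the upper bound let $Y\sim\mathcal N(\mu,\nu_t)$. Jensen's inequality gives $u_{t+k}(x)=\beta^t\,\mathbb E\,u_k(Y)\ge\beta^tu_k(\mu)$. By (3) and (4),
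$$\beta^{-t}D_t(x)\le\mu-\lambda+\mathbb E\,M(Y)-M(\mu)\le\mu-\lambda+C\,\mathbb E(Y-\mu)^+.$$
The last expectation is $\sqrt{\nu_t/(2\pi)}$. As the $\nu_t$ are bounded, (7) implies Assumption 1. □

**Proof of Lemma 3.1.** Let $x<x'$, and let $p$ and $q$ be the densities of $\mathcal N(\varphi x,\sigma^2)$ and $\mathcal N(\varphi x',\sigma^2)$. We may assume $c:=\int gp>0$ and that $g$ is not constant. Then $g-c$ takes both signs. Because $g^+$ is non-decreasing, there is $y_0$ with $g\le c$ to its left and $g>c$ to its right. The ratio $\ell:=q/p$ is increasing, so
$$\int gq-c=\int\big(g(y)-c\big)\big(\ell(y)-\ell(y_0)\big)p(y)\,dy\ge0.$$
Thus $Sg(x')\ge Sg(x)$. □

**Proof of Proposition 3.2.** We show by induction that $h_k^+$ is non-decreasing, starting from $h_0=0$. For $k\ge1$, split the supremum in $h_k=r+\sup_{s\ge1}(u_s-u_k)$ into $s\le k$ and $s>k$. This gives
$$h_k=\max\{g_k,\;r-D_k\},\qquad g_k:=r+\max_{1\le s\le k}(S^sh_{k-s})^+,$$
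where positive parts may be inserted because the term $s=k$ is zero. By the induction hypothesis and Lemma 3.1, $g_k$ is increasing.

Since $\lambda\le0$, (5) gives $D_k(x)\ge\beta^k(\varphi^kx-\lambda)\ge\gamma^kr(x)$. Hence
$$r-D_k\le(1-\gamma^k)\,r\le r^+\le g_k^+.$$
So $h_k^+=g_k^+$, which completes the induction. By (6) and Lemma 3.1, $D_t^+=\inf_{k\ge1}(S^th_k)^+$ is non-decreasing. □

**Proof of Proposition 3.3.** By Proposition 3.2 we may assume $\lambda>0$. Fix $t\ge1$. By (7), $D_t<0$ outside the half-line
$$J:=\Big\{x\;\Big|\;\varphi^tx\ge-C\sqrt{\nu_t/(2\pi)}\Big\}.$$
It suffices to show that $u_s-u_{s+1}$ is non-decreasing on $J$ for every $s\ge t$. Indeed, summing and taking the infimum in (6) then shows that $D_t$ is non-decreasing on $J$, so $D_t^+$ is non-decreasing on $\mathbb R$.

Let $x\in J$, $s\ge t$ and $\mu:=\varphi^sx$. Then $\mu\ge-C\sqrt{\nu_s/(2\pi)}$ and $\nu_s\le\nu_{s+1}\le2\nu_s$. We compare the tails of $Y\sim\mathcal N(\mu,\nu_s)$ and $Y'\sim\mathcal N(\varphi\mu,\nu_{s+1})$ in two steps.

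The density of $Y$ is at most $1/\sqrt{2\pi\nu_s}$. So changing the mean from $\mu$ to $\varphi\mu$ raises any upper tail probability by at most $(1-\varphi)C/(2\pi)$.

Next, the logarithm of the standard deviation grows by at most $\frac12\ln2$. The derivative of a normal tail probability with respect to this logarithm is at most $\max_yye^{-y^2/2}/\sqrt{2\pi}=1/\sqrt{2\pi e}$. Hence, for all $b$,
$$\mathbb P(Y'>b)-\mathbb P(Y>b)\le\rho:=\frac{(1-\varphi)C}{2\pi}+\frac{\ln2}{\sqrt{8\pi e}}.$$
The last term is less than $1/11$, so (8) gives $C^2\rho\le1$.

The right derivative $w$ of $u_0$ is non-decreasing with values in $[1,1+C]$. Integrating the tail bound yields $\mathbb E\,w(Y')\le\mathbb E\,w(Y)+C\rho$. Therefore
$$\gamma^{-s}(u_s-u_{s+1})'(x)=\mathbb E\,w(Y)-\gamma\,\mathbb E\,w(Y')\ge1-\gamma-\gamma C\rho=(1-\gamma)(1-C^2\rho)\ge0.\qquad\square$$

**Proof of Corollary 3.4.** Let $\mu\le\mu'$. For any subsidy satisfying (1), $(\mu',\nu)\in\mathcal P_\lambda$ implies $(\mu,\nu)\in\mathcal P_\lambda$. Under (8) this applies to every $\lambda$, so $\omega(\mu,\nu)\le\omega(\mu',\nu)$. Without (8) it applies to all $\lambda\le0$, which gives the same inequality whenever $\omega(\mu',\nu)<0$.

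Finally, if the curves are non-increasing and $\nu\le\nu'$, then $(\mu,\nu')\in\mathcal P_\lambda$ implies $(\mu,\nu)\in\mathcal P_\lambda$. Hence $\omega(\mu,\nu)\le\omega(\mu,\nu')$. □

**Proof of Lemma 4.1.** Part (a) shows that the arm should not be abandoned at $z_0$. Part (b) finds $n$, and Part (c) finds $z_1$. Throughout, $T$ is large.

(a) For $z\ge2$, playing $K$ times in a row gives $M(z)\ge K(z-1)\ge K$. Starting from $z_0$, at time $s=29TK$ we have $Z(s)\sim\mathcal N(-58T,29T)$. Integrating its density over $[2,3]$ gives
$$u_s(z_0)\ge-58T+\frac{K}{\sqrt{58\pi T}}\exp\Big(-\frac{(58T+3)^2}{58T}\Big)=-58T+e^{2T-O(\log T)}>0.$$
Thus $M(z_0)>0$.

(b) Take $\theta=1.95$ in (9), so that $\theta(2-\theta)/2>1/21$. Since $M\le R_0$ by (2), for $z\le-31T$ and every $k\ge0$,
$$S^kM(z)\le e^{\theta z}\sum_{t\ge1}e^{-t\delta/21}\le21Ke^{-60.45T}\le\tfrac12.$$
Consequently, for $k\ge K$ and $z\le-31T$,
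$$h_k(z)=k\delta+M(z)-S^kM(z)\ge\tfrac12.$$
For $z>-31T$ we use $h_k(z)\ge z>-31T$, which follows from $u_k\le M$.

Let $t_0:=3TK$. Starting from $z_0$ we have $Z(t_0)\sim\mathcal N(-32T,3T)$, so $p:=\mathbb P(Z(t_0)>-31T)\le e^{-T/6}$. For all $k\ge K$,
$$u_{t_0}(z_0)-u_{t_0+k}(z_0)=\mathbb E_{z_0}h_k(Z(t_0))\ge\tfrac12(1-p)-31Tp\ge\tfrac14.$$
Hence $\sup_{t\ge1}u_t(z_0)$ is attained, and its last maximizer satisfies $n<t_0+K\le4TK$. All later values are bounded away from the maximum, which is positive by (a). So $D_n(z_0)>0$.

(c) Suppose, for a contradiction, that $D_n(z)\ge0$ for all $z\ge z_0$. By (3) and (4), for each such $z$ there is $\tau(z)\in\{1,\dots,n\}$ with $M(z)=u_{\tau(z)}(z)$. Equivalently, $h_{\tau(z)}(z)=z$.

For every real $z$, (3)–(5) give
$$h_1(z)=z+(-D_1(z))^+\le z+(\delta-z)^+\le\delta+z^+.$$
By telescoping, $h_n=\sum_{j=0}^{n-1}S^jh_1$. When $z\ge z_0$, the first $\tau(z)$ terms of this sum add up to $z$. Therefore, for every real $z$,
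$$h_n(z)\le z\,\mathbf 1\{z\ge z_0\}+n\delta+\sum_{j=0}^{n-1}\mathbb E_zZ(j)^+.\tag{10}$$

Now start from $y:=-25T$ and let $t:=\tau(y)$. Optimality of $t$ and (10) give
$$0\le u_t(y)-u_{t+n}(y)\le\mathbb E_y\big[Z(t)\mathbf 1\{Z(t)\ge z_0\}\big]+n\delta+\sum_{j=t}^{t+n-1}\mathbb E_yZ(j)^+.\tag{11}$$
Since $t\delta\le n\delta\le4T$, the variable $Z(t)$ has mean $m\in[z_0,-25T]$ and variance at most $4T$. In particular $\mathbb P_y(Z(t)\ge z_0)\ge\frac12$. As $m<0$, the first term on the right of (11) is at most
$$\tfrac12m+\mathbb E_y|Z(t)-m|\le-\tfrac{25}2T+2\sqrt T.$$
In the last sum $j\delta\le8T$, so (9) with $\theta=3$ bounds each summand by $e^{-75T+12T}$. Thus (11) implies
$$0\le-\tfrac{25}2T+2\sqrt T+4T+4TKe^{-63T},$$
which is false for large $T$. So $D_n(z_1)<0$ for some $z_1\ge z_0$, and $z_1\ne z_0$ by (b). □

**Proof of Proposition 4.2.** Fix $c\ge0$ and take the subsidy $\delta/\eta^2+c$. Subtracting it from the state gives an arm with reward $r(z)=z$, discount factor $1-\eta$, and dynamics
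$$Z(t)=(1-\eta^2)Z(t-1)-\delta-c\eta^2+\varepsilon(t).$$
At $\eta=0$ this is the random walk arm. Write $D_n^{\eta,c}$ for its advantage (4). We claim that $D_n^{\eta,c}(z)\to D_n(z)$ as $\eta\downarrow0$, for each $z$.

For $N>n$ put
$$u_{t,N}:=S^t(r+M_{N-t}),\qquad D^{\eta,c}_{n,N}:=u_{n,N}-\max\Big\{0,\max_{n<t\le N}u_{t,N}\Big\}.$$
By induction in (2) and dominated convergence, each $M_N$ is jointly continuous in $(z,\eta)\in\mathbb R\times[0,\frac12]$, and grows at most linearly in $z$, uniformly in $\eta$. Hence $D^{\eta,c}_{n,N}(z)$ is continuous at $\eta=0$.

By (2) we have $0\le u_t-u_{t,N}\le R_N$ for $t\le N$, and $u_t\le R_N$ for $t>N$. It follows that
$$\big|D_n^{\eta,c}-D^{\eta,c}_{n,N}\big|\le R_N.$$

To bound $R_N$, let $\kappa:=e^{-\delta/2}$. Convexity gives $e^{\varphi z}\le\varphi e^z+1-\varphi\le e^z+\eta^2$, so
$$\mathbb E_ze^{Z(t)}\le\kappa\big(\mathbb E_ze^{Z(t-1)}+\eta^2\big).$$
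Iterating, $\mathbb E_zZ(t)^+\le\kappa^te^z+\eta^2/(1-\kappa)$. Summing with weights $(1-\eta)^t$ yields
$$R_N(z)\le\frac{\kappa^Ne^z+\eta}{1-\kappa},$$
and this also holds at $\eta=0$. Letting first $\eta\downarrow0$ and then $N\to\infty$ proves the claim.

By Lemma 4.1, for all small $\eta>0$,
$$D_n^{\eta,0}(z_0)>0,\qquad D_n^{\eta,0}(z_1)<0,\qquad D_n^{\eta,\,z_1-z_0}(z_0)>0.$$
Since $\lambda'+z_0=\lambda+z_1$, these are the three assertions. □
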